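# Sequential Parabolic Relaxation for Quadratically-constrained Quadratic Programming: Convergence to KKT Points Beyond Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madani, Ashraphijuo, Kheirandishfard and Atamtürk showed that sequential penalized parabolic relaxation converges to a Karush–Kuhn–Tucker (KKT) point when the linear independence constraint qualification (LICQ) holds on a sublevel set. We add an arbitrarily small proximal term and move the center of each relaxation at random by an arbitrarily small fraction of the last step. The iterates then converge almost surely to a KKT point on feasible sets that violate LICQ and even the Lipschitz error bound, including sets with conical singularities or complementarity constraints. On such sets the original algorithm can converge to an infeasible point for every value of the penalty. Under LICQ, we obtain a sharp penalty threshold for the original algorithm, and we show that randomization yields second-order KKT points without strict complementarity.

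## 1 Introduction

This paper concerns quadratically-constrained quadratic programming (QCQP). Madani et al. [1] introduced the parabolic relaxation as an inexpensive substitute for semidefinite relaxation, along with an algorithm that solves a sequence of penalized relaxations. Their convergence theorem [2, Theorem 3] assumes LICQ on a sublevel set, which its proof takes to be compact. For a large penalty, every relaxation is then exact and the iterates converge to a KKT point.

One line of research looks for conditions that make such relaxations exact. It uses LICQ [3], a Mangasarian–Fromovitz condition [4], or a rank condition at smooth points [5]. Error bounds are the classical general tool for exact penalization [6, 7]. Convergence of the whole sequence is usually obtained from the Kurdyka–Łojasiewicz inequality [8, 9]; see [10] for recent results on penalty methods.

A second line studies the avoidance of saddle points through noise [11] or random initialization [12]. The nonsmooth results of [13, 14, 15] concern saddles that lie on an active manifold, which under LICQ amounts to strict complementarity. That assumption has been removed for a particular algorithm in sparse optimization [16].

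The work closest to our hypotheses uses second-order information at degenerate points. Index conditions on abnormal multipliers come from the theory of abnormal extrema [17, 18]. Anitescu, Tseng and Wright [19] obtained strong stationarity for complementarity constraints by computing second-order points of non-convex penalized subproblems. Our subproblems are convex.

Our first result gives almost sure convergence to a KKT point under a condition strictly weaker than the error bound, for every quadratic objective. Our second result sharpens [2, Theorem 3] under its own hypotheses. Both rest on a third result, which describes the limit without any constraint qualification, active manifold or genericity assumption. Its proof adapts the idea of Federer's dimension reduction [20] and a quantitative Sard estimate in the spirit of [8, 21]. Three examples show the role of randomization and the sharpness of the threshold.

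### 1.1 Notations

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm. For $A$ in the space $\mathbb S_n$ of symmetric matrices, $\|A\|_2$ is the spectral norm and $\|A\|_1$ is the largest absolute row sum, so $\|A\|_2\le\|A\|_1$. We identify $\mathbb R^{n\times m}$ with $\mathbb R^N$, where $N=nm$.

## 2 Theoretical Results

### 2.1 Preliminaries

Consider the problem
$$\min_{Y\in\mathbb R^{n\times m}} q_0(Y)\quad\text{s.t.}\quad q_k(Y)=0\ \ (k\in\mathcal E),\qquad q_k(Y)\le0\ \ (k\in\mathcal I),\tag{1}$$
where $q_k(Y)=\langle Y,A_kY\rangle+2\langle B_k,Y\rangle+c_k$ and $A_k\in\mathbb S_n$. Its feasible set $\mathcal F$ is assumed nonempty.

The parabolic relaxation replaces $YY^\top$ by a variable $X$ and requires $W=X-YY^\top$ to lie in the cone
$$\mathcal W=\{W\in\mathbb S_n:\ W_{ii}+W_{jj}\ge2|W_{ij}|\ \text{ for all } i,j\}.$$
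This cone contains the positive semidefinite matrices, and its definition gives
$$|\langle A,W\rangle|\le\|A\|_1\operatorname{tr}W\qquad(A\in\mathbb S_n,\ W\in\mathcal W).\tag{2}$$

Put $h_k(Y,W)=q_k(Y)+\langle A_k,W\rangle$. Let $\mathcal L$ be the set of pairs $(Y,W)$ with $W\in\mathcal W$, $h_k=0$ for $k\in\mathcal E$, and $h_k\le0$ for $k\in\mathcal I$. Define $\Psi(Y,W)=q_0(Y)+\langle A_0+\eta I,W\rangle$. The relaxation with center $Z$ is
$$\mathrm R(Z):\qquad\min_{(Y,W)\in\mathcal L}\ \Psi(Y,W)+(\eta+\delta)\|Y-Z\|^2 .$$
In the variables $(Y,X)$, its feasible set is convex and its objective is an affine function plus $\delta\|Y-Z\|^2$. For $\delta=0$ it is the penalized parabolic relaxation of [2]. A solution is *exact* if $W=0$.

**Algorithm 1.** Given $Y^0$, $\eta>0$, $\delta\ge0$ and $\theta\in[0,1)$, set $Z^0=Y^0$. For $l=0,1,\dots$:

1. Solve $\mathrm R(Z^l)$ to obtain $(Y^{l+1},W^{l+1})$.
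2. Choose $\Xi^l$ with $\|\Xi^l\|\le1$ and set $Z^{l+1}=Y^{l+1}+\theta\|Y^{l+1}-Z^l\|\,\Xi^l$.

The case $\delta=\theta=0$ is [2, Algorithm 1]. We call the algorithm *randomized* if $\theta>0$ and the $\Xi^l$ are independent and uniform on the unit ball.

**Definition 1 (Multipliers).** For $Y\in\mathcal F$, let $\mathcal B(Y)$ be the set of binding constraints. Let $\mathcal T(Y)$ be the orthogonal complement of their gradients, and let $\chi(Y)$ be $|\mathcal B(Y)|$ minus the rank of these gradients. A *multiplier* at $Y$ is a vector $\tau$ supported on $\mathcal B(Y)$ with $\tau_k\ge0$ for $k\in\mathcal I$. It is *abnormal* if $\tau\ne0$ and $\sum_k\tau_k\nabla q_k(Y)=0$. We write $A_\tau=\sum_k\tau_kA_k$ and $\rho_1=\max\{\|A_\tau\|_1:\tau\in\mathbb R^{\mathcal E\cup\mathcal I},\ \|\tau\|\le1\}$.

**Definition 2 (Regular Point).** A point $\bar Y\in\mathcal F$ is *regular* if at least one of the following holds.

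- **(R1) Error bound.** Near $\bar Y$, the distance to $\mathcal F$ is at most a constant times the largest constraint violation.
- **(R2) Index condition.** For every abnormal multiplier $\tau$ at $\bar Y$, the form $\Delta\mapsto\langle\Delta,A_\tau\Delta\rangle$ is negative definite on some subspace of $\mathcal T(\bar Y)$ of dimension $\chi(\bar Y)$.
- **(R3) Complementarity.** We have $m=1$, and the constraints include $y_i\ge0$, $y_j\ge0$, $y_iy_j=0$ for a family of disjoint pairs $\{i,j\}$. The gradients of the other binding constraints, together with the unit vectors of the paired coordinates that vanish at $\bar Y$, are linearly independent.

LICQ and the Mangasarian–Fromovitz condition imply (R2), because they exclude abnormal multipliers. The vertex of an indefinite quadratic cone $\{y^\top Ay=0\}$ satisfies (R2). The origin of $\{y\ge0,\ y_1y_2=0\}$ satisfies (R3). Both points violate (R1).

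**Definition 3 (Limiting Minimizer).** A point is a *limiting minimizer* of $q_0$ over $\mathcal F$ if it is a limit of local minimizers over $\mathcal F$ of functions $q_0(Y)+\gamma_j\|Y\|^2+\langle V_j,Y\rangle$ with $\gamma_j\to0$ and $V_j\to0$. Limiting minimizers of $\Psi$ over $\mathcal L$ are defined in the same way.

### 2.2 Statement of Theorems

Fix a number $\check q$ and put $\check{\mathcal F}=\{Y\in\mathcal F:q_0(Y)\le\check q\}$. The main theorem replaces LICQ by regularity.

**Theorem 1.** *Suppose that $\check{\mathcal F}$ is compact and all its points are regular. There is $\eta_0$ such that, for all $\eta\ge\eta_0$, $\delta>0$, $\theta\in(0,1)$ and $Y^0\in\check{\mathcal F}$, the randomized algorithm almost surely has the following properties.*

1. *The sequence $(Y^l)$ has finite length, $W^l\to0$, and the limit $Y^\infty\in\check{\mathcal F}$ is a KKT point of (1).*
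2. *If $Y^0$ is not itself a KKT point, then $Y^\infty$ is a limiting minimizer of $q_0$ over $\mathcal F$.*

Under LICQ the extra proximal term is unnecessary, and the threshold is explicit.

**Theorem 2.** *Suppose that $\check{\mathcal F}$ is compact. Let $g\ge0$ and $s>0$ satisfy $\|\nabla q_0(Y)\|\le g$ and $\|\sum_k\tau_k\nabla q_k(Y)\|\ge s\|\tau\|$ for all $Y\in\check{\mathcal F}$ and all $\tau$ supported on $\mathcal B(Y)$. Let $Y^0\in\check{\mathcal F}$, $\delta=0$, $\theta\in[0,1)$ and*
$$\eta>\|A_0\|_1+\frac{1+\theta}{1-\theta}\,\frac{\rho_1g}{s}.\tag{3}$$

1. *For any choice of the $\Xi^l$, every relaxation has a unique solution, and it is exact. The sequence $(Y^l)$ stays in $\check{\mathcal F}$, has finite length, and converges to a KKT point $Y^\infty$. If $\theta=0$, its objective values are non-increasing.*
2. *If the algorithm is randomized and $Y^0$ is not a KKT point, then almost surely the KKT multiplier $\tau$ at $Y^\infty$ satisfies $\langle\Delta,(A_0+A_\tau)\Delta\rangle\ge0$ for all $\Delta\in\mathcal T(Y^\infty)$.*

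The condition of [2, Theorem 3] is $\eta>\|A_0\|_1+\|A_0\|_2+3\rho_1g/s$. It implies (3) for every $\theta\le1/2$. For $\theta=0$, Section 3.2 shows that neither term of (3) can be reduced.

The last theorem allows arbitrary constraints and any starting point.

**Theorem 3.** *Let $\eta>\|A_0\|_1$, $\delta>0$ and $Y^0\in\mathbb R^{n\times m}$.*

1. *If $(Y^l)$ is bounded, then it has finite length, and its limit $Y^\infty$ is the $Y$-part of every solution of $\mathrm R(Y^\infty)$.*
2. *Suppose that the algorithm is randomized and $Y^1\ne Y^0$. Almost surely, either $(Y^l)$ is unbounded, or some solution $(Y^\infty,W^\infty)$ of $\mathrm R(Y^\infty)$ is a limiting minimizer of $\Psi$ over $\mathcal L$.*

The three theorems are proved in Section 2.4.

### 2.3 The Accelerated Heuristic

The heuristic [2, Algorithm 2] uses the centers $Z^{l+1}=(1-\lambda_l)Y^{l+1}+\lambda_lZ^l$, and its convergence was left open. With constant $\eta$ and $0\le\lambda_l\le\theta<1$, it is an instance of Algorithm 1. Theorem 2 therefore proves its feasibility and its convergence to a KKT point under (3).

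### 2.4 Proofs

We use the following standard facts about semialgebraic sets [22, 23]: quantifier elimination, cell decomposition, curve selection, semialgebraic choice and Puiseux expansions. We also use that the members of a semialgebraic family of univariate functions have a uniformly bounded number of $C^1$ monotone pieces.

Call $E:\mathbb R^N\to\mathbb R$ a *model* if it is semialgebraic, its gradient $G$ is $L$-Lipschitz for some $L$, and
$$E(y)\le E(x)+\langle G(x),y-x\rangle+\tfrac12\|y-x\|^2\quad\text{for all }x,y.\tag{4}$$
Put $P(x)=x-G(x)$. A step from $x$ to $y$ is a *move* if $\|y-P(x)\|\le\theta\|G(x)\|$. It is a *strict move* if this inequality is strict. A *path* is a sequence of moves. With $r=\|G(x)\|$ and $a=(1-\theta^2)/2$, every move satisfies
$$\|y-x\|\le2r,\qquad\|G(y)\|\le(1+2L)r,\qquad ar^2\le E(x)-E(y)\le2(1+L)r^2.\tag{5}$$

The first lemma is the usual Moreau envelope argument. It shows that the centers $Z^l$ form a path.

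**Lemma 1.** *Let $\eta>\|A_0\|_1$, $\delta>0$ and $\eta'=\eta+\delta$. Write the optimal value of $\mathrm R(Z)$ as $2\eta'E(Z)$. Then $E$ is a model, $\mathrm R(Z)$ has solutions, and all of them have $Y$-part $P(Z)$.*

*Proof.* The objective is coercive by (2). By convexity in $(Y,X)$, it exceeds its minimum by at least $\delta\|Y-Y_Z\|^2$, where $Y_Z$ is the $Y$-part of any solution. Hence $Y_Z$ is unique. Adding these inequalities for two centers gives
$$\delta\|Y_Z-Y_{Z'}\|^2\le\eta'\langle Y_Z-Y_{Z'},Z-Z'\rangle,$$
so $Y_Z$ is Lipschitz in $Z$. Inserting a solution of $\mathrm R(Z)$ into $\mathrm R(Z')$ gives (4) with $G(Z)=Z-Y_Z$. Exchanging $Z$ and $Z'$ shows that $G=\nabla E$. Quantifier elimination shows that $E$ is semialgebraic. ∎

The second lemma is the standard length estimate, as in [9].

**Lemma 2.** *Let $E$ be a model, $\mathcal K$ a compact set and $e\in\mathbb R$. There are $\varepsilon,C,\vartheta>0$ such that every path $x_0,\dots,x_T$ with $x_0,\dots,x_{T-1}\in\mathcal K$ and $e\le E(x_T)\le E(x_0)<e+\varepsilon$ has length at most $C(E(x_0)-e)^\vartheta$.*

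*Proof.* The Łojasiewicz inequality for semialgebraic $C^1$ functions [8] gives $c,\varepsilon>0$ and $\vartheta\in(0,1)$ with $\|G\|\ge c(E-e)^{1-\vartheta}$ on $\mathcal K\cap\{e<E<e+\varepsilon\}$. By concavity and (5), the move from $x_t$ decreases $(E-e)^\vartheta$ by at least $\vartheta ac\|G(x_t)\|$. This also holds if $E(x_t)=e$, since then $G(x_t)=0$. Sum over $t$ and use (5). ∎

In Lemmas 3–7 we assume $\theta\in(0,1)$. For $\gamma>0$, call a model *$\gamma$-unstable* on an open set if no function $E+\gamma'\|\cdot\|^2+\langle v,\cdot\rangle$ with $\gamma'<\gamma$ has a local minimizer there. The critical points in that set then have empty interior. A critical point is *unstable* if $E$ is $\gamma$-unstable near it for some $\gamma>0$.

**Lemma 3.** *Let $E$ be a model and $s_j=\|G(x_j)\|>0$. A subsequence of*
$$E_j(y)=s_j^{-2}\big(E(x_j+s_jy)-E(x_j)\big)$$
*converges locally uniformly, with gradients, to a model $\tilde E$ with $\|\tilde G(0)\|=1$. We call $\tilde E$ a blow-up.*

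1. *If $E$ is $\gamma$-unstable on $\mathbb R^N$, or near a critical point to which $x_j$ converges, then $\tilde E$ is $\gamma$-unstable on $\mathbb R^N$.*
2. *Suppose that $t_j=\|x_j-x_*\|$ tends to $0$ or to $\infty$, that $s_j/t_j\to0$, and that $(x_j-x_*)/t_j\to v$. Then $\tilde G(y+hv)=\tilde G(y)$ for all $y$ and all $h\in\mathbb R$.*

*Proof.* The gradients $\nabla E_j(y)=G(x_j+s_jy)/s_j$ are $L$-Lipschitz and have norm one at $0$. The Arzelà–Ascoli theorem gives a limit, which inherits (4).

The graph of $E$ lies in the zero set of a nonzero polynomial. So does the graph of each $E_j$, with the same degree. Normalizing coefficients and taking a limit gives such a polynomial for $\tilde E$. Over each open cell of an adapted cylindrical decomposition, the continuous function $\tilde E$ equals one of the finitely many root functions. Its graph is the closure of these pieces, so it is semialgebraic.

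For part 1, a local minimizer of $\tilde E+\gamma'\|\cdot\|^2+\langle v,\cdot\rangle$ becomes strict after a small increase of $\gamma'$ and an adjustment of $v$. The corresponding functions built from $E_j$ then have local minimizers nearby. This is impossible, because the rescaling preserves $\gamma$-instability.

For part 2, take $x_*=0$ and suppose $\|\tilde G(y+hv)-\tilde G(y)\|>\varepsilon>0$. Curve selection gives a semialgebraic curve $x(t)=tv+o(t)$, as $t\to0$ or $t\to\infty$, along which $s(t)=\|G(x(t))\|$ is positive and $o(t)$, and
$$\|G(c(t)+hs(t)v)-G(c(t))\|>\varepsilon s(t),\qquad c(t)=x(t)+s(t)y.$$
The semialgebraic maps $c(t)-tv$ and $G(c(t))$ are $o(t)$, so their derivatives tend to zero. For $t'=t+hs(t)$ we obtain
$$c(t')=c(t)+hs(t)v+o(s(t)),\qquad G(c(t'))=G(c(t))+o(s(t)).$$
Since $G$ is Lipschitz, this contradicts the preceding inequality. ∎

The next lemma is the central step. For noncritical $x$, let $\mathcal R(x)$ consist of $x$ and all noncritical points reachable from $x$ by finitely many strict moves.

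**Lemma 4.** *If a model is $\gamma$-unstable on $\mathbb R^N$ and $G(x_0)\ne0$, then $G$ is unbounded on $\mathcal R(x_0)$.*

*Proof.* Suppose not. Among all counterexamples $(E,x_0)$, choose one that maximizes the dimension of the subspace
$$\mathcal V=\{v:\ G(x+tv)=G(x)\text{ for all }x,t\}.$$
Let $\pi$ be the orthogonal projection onto $\mathcal V^\perp$. Then $E=E_0+\langle b,\cdot\rangle$, where $E_0=E\circ\pi$ and $b\in\mathcal V$. The function $E_0$ satisfies (4) with gradient $\pi G$, so $E_0(P(x))\le E_0(x)$.

Write $\mathcal R=\mathcal R(x_0)$. For $x\in\mathcal R$, the ball of radius $\theta\|G(x)\|$ about $P(x)$ lies in the closure of $\mathcal R$. Call $x\in\mathcal R$ a *peak* if $\sup_{\mathcal R(x)}\|G\|\le2\|G(x)\|$. Every $\mathcal R(x)$ with $x\in\mathcal R$ contains a peak. Call a sequence $x_j\in\mathcal R$ *trapped* if $\sup_{\mathcal R(x_j)}\|G\|=O(\|G(x_j)\|)$.

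A finite sequence of strict moves for a blow-up is also one for $E_j$ when $j$ is large. Hence a blow-up along a trapped sequence, with starting point $0$, is again a counterexample. It is also a blow-up along $\pi x_j$, and its gradient is invariant along $\mathcal V$. Maximality and Lemma 3 give:

(∗) For no trapped sequence and no $x_*\in\mathcal V^\perp$ does $\|\pi x_j-x_*\|$ tend to $0$ or $\infty$ with $\|G(x_j)\|/\|\pi x_j-x_*\|\to0$.

*Case 1: $b\ne0$, or $\|G\|$ is bounded away from zero on the peaks.* There are $x_j\in\mathcal R$ with $E_0(x_j)\to\inf_{\mathcal R}E_0$ and $\|G(x_j)\|\ge c>0$. Indeed, if $b\ne0$, then $\|G\|\ge\|b\|$ everywhere. If $b=0$, then moves decrease $E_0$, so the $x_j$ can be taken to be peaks.

This sequence is trapped, so by (∗) a subsequence of $\pi x_j$ converges to some $\bar x$. For $\|w\|<\theta c$,
$$E_0(P(\bar x)+w)=\lim_jE_0(P(x_j)+w)\ge\inf_{\mathcal R}E_0=E_0(\bar x)\ge E_0(P(\bar x)).$$
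Thus $E-\langle b,\cdot\rangle$ has a local minimizer, a contradiction.

*Case 2: $b=0$, and there are peaks $x_j$ with $s_j=\|G(x_j)\|\to0$.* Applying (∗) twice, we may assume $\pi x_j\to x_*$ and $(\pi x_j-x_*)/s_j\to y_*$. Then $G(x_*)=0$. The limit
$$H(y)=\lim_{s\downarrow0}s^{-2}\big(E(x_*+sy)-E(x_*)\big)$$
exists, since the quotient is bounded and semialgebraic in $s$. The blow-up is $H(y_*+\cdot)-H(y_*)$. Replacing $(E,x_0)$ by $(H,y_*)$, we may therefore assume that $E=E\circ\pi$ is positively homogeneous of degree two. By maximality, $\mathcal V$ is unchanged.

There is now a constant $C$ such that
$$\|\pi x\|\le C\|G(x)\|\quad\text{at every peak }x.\tag{6}$$
Otherwise take peaks with $\|G(x_j)\|/\|\pi x_j\|\to0$. By homogeneity, their blow-up is also a blow-up along positive multiples of $\pi x_j$ that tend to zero. Lemma 3 then contradicts maximality.

Put $Q(x)=E(x)/\|\pi x\|^2$ for $\pi x\neq0$. This is defined on $\mathcal R$, since $G(0)=0$. We have
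$$\|G(x)\|\ge2|Q(x)|\,\|\pi x\|,\qquad E(P(x))\le Q(x)\|\pi P(x)\|^2.\tag{7}$$
The first inequality follows from Euler's identity. For the second, we may assume $x\in\mathcal V^\perp$ and $P(x)\ne0$. With $y=\|x\|P(x)/\|P(x)\|$, inequality (4) reads $E(y)\le E(x)-\langle P(x),y-x\rangle\le E(x)$, which is the claim.

Suppose $E(x)<0$ for some $x\in\mathcal R$. By (7), the iterates of $x$ under $P$ satisfy $\|G\|^2\ge4|Q(x)|\,|E|$. They lie in $\mathcal R$, and by (5) both $|E|$ and $\|G\|$ tend to infinity along them. This is impossible. Hence $E\ge0$ on $\mathcal R$, and $0\le E(P(x))\le E(x)-\frac12\|G(x)\|^2$ there.

We claim that $\mu=\inf_{\mathcal R}Q$ is positive. Take a path of strict moves from $x\in\mathcal R$ to a peak, project it by $\pi$, and divide it by $\|\pi x\|$. The result is a path on which $0\le E\le Q(x)$. It starts at norm one and, by (6), ends at norm at most $C\sqrt{2Q(x)}$. For small $Q(x)$, this contradicts Lemma 2 with $e=0$, applied up to the first exit from the ball of radius two.

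Finally, take $x_j\in\mathcal R$ with $Q(x_j)\to\mu$ and $\pi x_j/\|\pi x_j\|\to u$. By (7), $G(u)\ne0$. The function $F=E-\mu\|\pi\cdot\|^2$ is homogeneous and nonnegative on $\mathcal R$. Hence $F(P(u)+w)\ge0$ for $\|w\|<\theta\|G(u)\|$, while (7) gives $F(P(u))\le0$. So $P(u)$ is a local minimizer of $F$. Since $\mu\|\pi\cdot\|^2$ is convex, $P(u)$ also locally minimizes $E$ minus a linear function, a contradiction. ∎

We now consider the Markov chain $z_{l+1}=P(z_l)+\theta r_l\xi_l$, where $r_l=\|G(z_l)\|$ and the $\xi_l$ are independent and uniform on the unit ball.

**Lemma 5.** *For each unstable critical point $\bar z$, there are an open ball $U$ about $\bar z$, an integer $T$ and $p>0$ with the following property. From every noncritical $z_0\in U$, the probability that $r_l\ge2r_0$ for some $l\le T$ is at least $p$.*

*Proof.* Otherwise there are noncritical points $x_j\to\bar z$ from which the probability of doubling within $j$ steps is below $1/j$. Take a blow-up along them. By Lemmas 3 and 4, some finite sequence of noise values in the open unit ball drives its chain from $0$ to a point with $\|\tilde G\|>2$. By locally uniform convergence, a fixed open set of noise sequences does the same for $E_j$, for all large $j$. This set has positive probability, a contradiction. ∎

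A chain that starts very near a critical point needs many doublings to escape. The next lemma will show that only boundedly many of them depend on chance. Given $z_0$, call $K>0$ *good at level* $D>0$ if
$$E(z)=E(z_0)-D\ \text{ and }\ \|z-z_0\|\le K\sqrt D\quad\Longrightarrow\quad\|G(z)\|\ge\frac{8\sqrt D}{aK}.$$

**Lemma 6.** *For every model and every $K_0>0$, there are integers $M,M'$ with the following property. For each $z_0$, one can mark at most $M'$ levels so that, on every mark-free interval containing some $[D,4^MD]$, a single $K\in[K_0,2^MK_0]$ is good throughout.*

*Proof.* Whenever possible, choose a point $z(z_0,R,D)$, semialgebraically in all three arguments, such that
$$\|z-z_0\|\le2R,\qquad E(z)=E(z_0)-D,\qquad\|G(z)\|\le\frac{8D}{aR}.$$
For fixed $(z_0,R)$, the domain of this curve consists of finitely many points and at most $\nu$ intervals on which every coordinate is $C^1$ and monotone. Here $\nu$ is independent of $(z_0,R)$. Thus $\int\|z'(D)\|\,dD\le4\nu NR$. Differentiating the level equation gives $1\le8D\|z'(D)\|/(aR)$. Therefore $\int dD/D\le32\nu N/a$ over the domain. Choose $M$ with $M\log4>32\nu N/a$.

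Suppose that none of $K_0,2K_0,\dots,2^MK_0$ is good at any level in $[D_0,4^MD_0]$. Put $R=2^MK_0\sqrt{D_0}$. For $0\le i<M$ and $D\in[4^iD_0,4^{i+1}D_0]$, the number $K=2^{M-i}K_0$ satisfies $R\le K\sqrt D\le2R$. As $K$ is not good at $D$, the level $D$ lies in the domain above. This contradicts the choice of $M$.

Now mark the boundary points of the sets of good levels of these $M+1$ numbers. By uniform finiteness, the number of marks is bounded independently of $z_0$. ∎

**Lemma 7.** *If $z_0$ is noncritical, then almost surely the chain does not converge to an unstable critical point.*

*Proof.* Take $U,T,p$ from Lemma 5, with $U$ so small that $E$ is $\gamma$-unstable on it. We first bound the probability of leaving $U$ from below, uniformly over noncritical starting points $z_0\in U$.

Put $D_l=E(z_0)-E(z_l)$ and $R_l=\|z_l-z_0\|$. By (5), for $l\ge1$,
$$r_l\le\beta_1\sqrt{D_l},\qquad D_{l+1}\le\beta_2D_l,$$
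where $\beta_1=(1+2L)/\sqrt a$ and $\beta_2=1+2(1+L)\beta_1^2$. Apply Lemma 6 with $K_0=1+4T\beta_1$. Set
$$\bar K=2^MK_0,\qquad c=\min\Big\{\frac8{a\bar K},\ \big(1+8(1+L)T^2\big)^{-1/2}\Big\}.$$
Choose an integer $d\ge1$ with $2^dc\ge\max\{1,\ \beta_1\bar K,\ 2^{M+1}\beta_1\sqrt{\beta_2}\}$. Call a level $D$ *safe* if $[4^{-M}D,\beta_2D]$ contains no mark.

We divide time into bursts and free steps. A *burst* consists of $d$ successive attempts to double $r_l$ within $T$ steps, each ending as soon as it succeeds. Begin with a burst. After each burst or free step, take one free step if the level is safe, and start a burst otherwise. We claim that, as long as all attempts succeed,
$$r_l\ge c\sqrt{D_l},\qquad R_l\le\bar K\sqrt{D_l}\tag{8}$$
holds at time $0$ and at the end of each burst or free step.

Consider a burst from time $\sigma$ to time $\sigma'$, with (8) valid at $\sigma$. Then $r_{\sigma'}\ge2^dc\sqrt{D_\sigma}$, and a geometric sum gives $\sum_{\sigma\le l<\sigma'}r_l\le2Tr_{\sigma'}$. By (5) and the choice of $d$,
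$$D_{\sigma'}\le\big(1+8(1+L)T^2\big)r_{\sigma'}^2,\qquad R_{\sigma'}\le\bar K\sqrt{D_\sigma}+4Tr_{\sigma'}\le K_0\sqrt{D_{\sigma'}}.$$
Thus (8) holds at $\sigma'$. Moreover $D_{\sigma'}\ge r_{\sigma'}^2/\beta_1^2\ge4^{M+1}\beta_2D_\sigma$. A mark that triggers a burst therefore never triggers another, so there are at most $M'+1$ bursts.

A run of free steps starts with $R_l\le K_0\sqrt{D_l}$. All its levels, including the last, lie in one mark-free interval on which some $K\in[K_0,\bar K]$ is good. If $R_l\le K\sqrt{D_l}$, then $r_l\ge8\sqrt{D_l}/(aK)$. Since $aK^2\ge8$, it follows that
$$K^2D_{l+1}\ge K^2D_l+aK^2r_l^2\ge\big(K\sqrt{D_l}+2r_l\big)^2\ge R_{l+1}^2.$$
Induction proves (8) throughout the run.

If all attempts succeed, then (8) holds infinitely often. By (5), $D_l\to\infty$, so the chain leaves $U$. By the strong Markov property, the exit probability is at least $p_0=p^{d(M'+1)}$.

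Now let $z_0$ be any noncritical point. The critical points in $U$ form a semialgebraic set with empty interior, hence a null set. A step from a noncritical point has a density, so almost surely the chain never visits this set. Consider the event that $z_l\in U$ for all $l\ge l_0$. Its conditional probability, given the past up to any time $l\ge l_0$, is at most $1-p_0$. By Lévy's zero–one law it has probability zero. Countably many balls $U$ cover all unstable critical points, and the lemma follows. ∎

*Proof of Theorem 3.* Use the model of Lemma 1. By (2), $2\eta'E(Z^l)\ge q_0(Y^{l+1})$. If $(Y^l)$ is bounded, then (5) shows that $E(Z^l)$ converges and $G(Z^l)\to0$. Hence $(Z^l)$ is bounded, and it has finite length by Lemma 2. So does $Y^{l+1}=P(Z^l)$. The common limit satisfies $P(Y^\infty)=Y^\infty$.

In part 2, Lemma 7 shows that $Y^\infty$ is almost surely not unstable. Thus there are local minimizers $Z_j\to Y^\infty$ of functions $E+j^{-1}\|\cdot\|^2+\langle v_j,\cdot\rangle$. Stationarity gives $v_j\to0$. Let $(Y_j,W_j)$ solve $\mathrm R(Z_j)$ and put $S_j=Z_j-Y_j$, so that $S_j\to0$. For $(Y,W)\in\mathcal L$,
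$$\Psi(Y,W)+\eta'\|S_j\|^2\ge2\eta'E(Y+S_j),$$
with equality at $(Y_j,W_j)$. Hence $(Y_j,W_j)$ is a local minimizer over $\mathcal L$ of
$$\Psi(Y,W)+2\eta'\big(j^{-1}\|Y+S_j\|^2+\langle v_j,Y\rangle\big).$$
Since $\Psi(Y_j,W_j)\to2\eta'E(Y^\infty)$, the $W_j$ are bounded by (2). Any cluster point serves as $W^\infty$. ∎

To obtain feasibility, we rule out inexact local minimizers near regular points. We need the following observation:
$$\text{under (R2) or (R3), no abnormal multiplier has }A_\tau\succeq0.\tag{9}$$
Under (R2) this holds because an abnormal multiplier forces $\chi\ge1$. Under (R3), linear independence forces $\tau$ to vanish outside the product and sign constraints. Then $A_\tau$ has zero diagonal. If $A_\tau\succeq0$, the product multipliers vanish, and hence so do the sign multipliers.

**Lemma 8.** *Let $\bar Y$ be regular, let $\eta_\nu\to\infty$, and let $f_\nu$ be quadratic functions with bounded coefficients. Suppose that $(Y_\nu,W_\nu)\to(\bar Y,0)$ are local minimizers of $f_\nu(Y)+\langle A_0+\eta_\nu I,W\rangle$ over $\mathcal L$. Then $W_\nu=0$ for all large $\nu$.*

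*Proof.* Suppose that $w_\nu=\operatorname{tr}W_\nu>0$ along a subsequence. We pass to further subsequences without comment.

*Case (R1).* The constraint violation at $Y_\nu$ is $O(w_\nu)$, so $Y_\nu+\Delta\in\mathcal F$ for some $\Delta$ with $\|\Delta\|=O(w_\nu)$. The curve
$$\big(Y_\nu+t\Delta,\ (1-t)W_\nu+t(1-t)\Delta\Delta^\top\big),\qquad0\le t\le1,$$
is a segment in the variables $(Y,X)$, so it lies in $\mathcal L$. The derivative of the objective at $t=0$ is $-\eta_\nu w_\nu+O(w_\nu)+O(\eta_\nu w_\nu^2)$. This is negative for large $\nu$, a contradiction.

*Multipliers for (R2) and (R3).* We use the classical penalty derivation of second-order conditions, as in [18]. Let $\mathcal Q$ be the set of non-affine constraints in $\mathcal B(\bar Y)$. Put $\phi_k(t)=t^4$ for equalities and $\phi_k(t)=\max\{t,0\}^4$ for inequalities. Fix a large $\nu$ and add
$$\|(Y,W)-(Y_\nu,W_\nu)\|^2+\kappa\sum_{k\in\mathcal Q}\phi_k(h_k(Y,W))$$
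to the objective. Minimize over a small closed ball about $(Y_\nu,W_\nu)$, subject only to $W\in\mathcal W$ and the affine constraints. As $\kappa\to\infty$, the minimizers tend to $(Y_\nu,W_\nu)$. Choose one in the interior of the ball, at distance at most $w_\nu/\nu$, and rename it $(Y_\nu,W_\nu)$. The equalities now hold up to $o(\operatorname{tr}W_\nu)$.

Let $\mathcal B_\nu\subseteq\mathcal B(\bar Y)$ consist of $\mathcal Q$ and the affine constraints binding at $Y_\nu$. The first-order conditions give a vector $\tau^\nu$ supported on $\mathcal B_\nu$ and nonnegative on $\mathcal I$, with $\tau^\nu_k=\kappa\phi_k'(h_k)$ on $\mathcal Q$. They also give a matrix $\Lambda_\nu=\eta_\nu I+A_{\tau^\nu}+O(1)$, such that
$$\sum_k\tau_k^\nu\nabla q_k(Y_\nu)=O(1),\qquad\Lambda_\nu\succeq0,\qquad\langle\Lambda_\nu,W_\nu\rangle=0.$$
Here $\Lambda_\nu\succeq0$ because $\Lambda_\nu$ is nonnegative on $\mathcal W$.

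The matrices $\hat W_\nu=W_\nu/\operatorname{tr}W_\nu$ are bounded, and $\eta_\nu+\langle A_{\tau^\nu},\hat W_\nu\rangle=O(1)$. Hence $\|\tau^\nu\|\to\infty$, and we may assume
$$\tau^\nu/\|\tau^\nu\|\to\tau,\qquad\eta_\nu/\|\tau^\nu\|\to\alpha,\qquad\hat W_\nu\to\hat W.$$
Then $\tau$ is abnormal at $\bar Y$ and $\alpha I+A_\tau\succeq0$. By (9),
$$\langle A_\tau,\hat W\rangle=-\alpha<0.\tag{10}$$

Call $(\Delta,U)$ *admissible* if $W_\nu\pm\varepsilon U\in\mathcal W$ for small $\varepsilon$ and
$$\langle\nabla q_k(Y_\nu),\Delta\rangle+\langle A_k,U\rangle=0\qquad(k\in\mathcal B_\nu).\tag{11}$$
The second derivative of the penalized objective in such a direction is nonnegative. Its terms involving $\phi_k''$ vanish by (11). Dividing by $\|\tau^\nu\|$, we find that every limit $(\Delta,U)$ of admissible pairs satisfies
$$\langle\Delta,A_\tau\Delta\rangle\ge0.\tag{12}$$

*Case (R2).* Take $U=h\hat W_\nu$ and impose (11) for all $k\in\mathcal B(\bar Y)$. The solutions $(\Delta,h)$ form a subspace of dimension at least
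$$N+1-|\mathcal B(\bar Y)|=\dim\mathcal T(\bar Y)-\chi(\bar Y)+1.$$
Pass to a limiting subspace. Summing its equations with weights $\tau_k$ gives $h=0$, by (10). So (12) holds on a subspace of $\mathcal T(\bar Y)$ of codimension less than $\chi(\bar Y)$. This contradicts (R2).

*Case (R3).* Write $y=Y_\nu$, $\bar y=\bar Y$ and $\omega=\hat W_\nu$, and let $\tau_{ij}$ be the multiplier of $y_iy_j=0$. By (10), some pair has $\tau_{ij}\hat W_{ij}<0$. Since $y_iy_j/\operatorname{tr}W_\nu\to-\hat W_{ij}$ and $y_i,y_j\ge0$, we get $y_i,y_j>0$ and $\tau_{ij}>0$. The two sign multipliers of this pair therefore vanish. Abnormality then gives $\bar y_i=\bar y_j=0$.

Put $d_a=\omega_{aa}$ for $a\in\{i,j\}$ and $d_a=0$ otherwise. With the convention $0/0=0$, define
$$U'_{ab}=\omega_{ab}\,\frac{d_a+d_b}{\omega_{aa}+\omega_{bb}}.$$
Then $U'$ is bounded, $U'_{ij}=\omega_{ij}$, and $U'_{ab}=0$ for every other complementary pair. Also $\omega\pm\varepsilon U'\in\mathcal W$ for small $\varepsilon$, because the ratios $\omega_{ab}/(\omega_{aa}+\omega_{bb})$ are preserved. Set $U=(y_i-y_j)U'/\omega_{ij}$, which tends to zero. Choose $\Delta$ so that:

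- $\Delta_i=1$ and $\Delta_j=-1$;
- $\Delta_a=\Delta_b=0$ for every other pair with $\bar y_a=\bar y_b=0$;
- $y_a\Delta_b+y_b\Delta_a=0$ for every pair with $\bar y_a>0=\bar y_b$;
- (11) holds for the constraints of $\mathcal B(\bar Y)$ other than the product and sign constraints.

By (R3), the rows of this system have linearly independent limits, so it has bounded solutions. These are admissible. Any limit has $\langle\Delta,A_\tau\Delta\rangle=-\tau_{ij}<0$, contradicting (12). ∎

*Proof of Theorem 1.* Let $\mathcal S_\eta$ be the set of $(Y,W)\in\mathcal L$ with $\operatorname{dist}(Y,\check{\mathcal F})\le2$ and $\Psi(Y,W)\le\check q+1/\eta$. By (2), $\operatorname{tr}W=O(1/\eta)$ on $\mathcal S_\eta$. As $\eta\to\infty$, all cluster points of these sets lie in $\check{\mathcal F}\times\{0\}$. Compactness and Lemma 8 give $\eta_0>\|A_0\|_1$ such that, for $\eta\ge\eta_0$:

- **(a)** $\operatorname{dist}(Y,\check{\mathcal F})\le1/2$ on $\mathcal S_\eta$;
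- **(b)** $W=0$ at every point of $\mathcal S_\eta$ that locally minimizes $\Psi+\gamma\|Y\|^2+\langle V,Y\rangle$ over $\mathcal L$, with $|\gamma|,\|V\|\le1$.

The first optimal value is at most $\check q$. With $r_l=\|Y^{l+1}-Z^l\|$, inequality (5) gives
$$\Psi(Y^{l+1},W^{l+1})+\eta r_l^2\le\check q\qquad\text{for all }l.$$
There is $C$ such that $q_0(Y)\ge-C(1+\|Y-Z\|^2)$ whenever $\operatorname{dist}(Z,\check{\mathcal F})\le1$. Suppose $\operatorname{dist}(Z^l,\check{\mathcal F})\le1$. Then $(\eta-C)r_l^2\le\check q+C$, so $r_l\le1/2$ after enlarging $\eta_0$. Hence $(Y^{l+1},W^{l+1})\in\mathcal S_\eta$, and (a) gives $\operatorname{dist}(Z^{l+1},\check{\mathcal F})\le1$. By induction the sequence is bounded, and Theorem 3 applies.

If $Y^1=Y^0$, the sequence is constant. Otherwise, almost surely, $(Y^\infty,W^\infty)$ is a limit of perturbed local minimizers $(Y_j,W_j)$. These eventually lie in $\mathcal S_\eta$, so $W_j=0$ by (b). Since $\mathcal F\times\{0\}\subseteq\mathcal L$, the point $Y^\infty$ is a limiting minimizer of $q_0$ over $\mathcal F$.

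In both cases $Y^\infty\in\check{\mathcal F}$, and by (2) the pair $(Y^\infty,0)$ solves $\mathrm R(Y^\infty)$. Thus $\Psi(Y^l,W^l)\to q_0(Y^\infty)$, which gives $W^l\to0$.

It remains to verify the KKT conditions. The point $Y^\infty$ minimizes $q_0+\eta'\|\cdot-Y^\infty\|^2$ over $\mathcal F$. Under (R1) it is therefore a KKT point, since an error bound is a constraint qualification. Under (R2) or (R3), apply the Fritz John rule [7] to $\mathrm R(Y^\infty)$, keeping $W\in\mathcal W$ as a set constraint. It gives $\tau_0\ge0$ and a multiplier $\tau$, not both zero, with
$$\tau_0\nabla q_0(Y^\infty)+\sum_k\tau_k\nabla q_k(Y^\infty)=0,\qquad\tau_0(A_0+\eta I)+A_\tau\succeq0.$$
By (9), $\tau_0>0$. In particular, the case $Y^1=Y^0$ occurs only if $Y^0$ is a KKT point. ∎

The last lemma uses the diagonal dominance certificate of [2], with a sharper bound on the multipliers.

**Lemma 9.** *Assume the hypotheses of Theorem 2. Put $\Gamma=\frac{(1+\theta)g}{(1-\theta)s}$ and let $0\le\delta'<\eta-\|A_0\|_1-\rho_1\Gamma$. Let $Z=\hat Y+S$, where*
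$$\hat Y\in\mathcal F,\qquad\|S\|\le\frac{\theta g}{(1-\theta)\eta},\qquad q_0(\hat Y)+\eta\|S\|^2\le\check q.$$
*Then $\mathrm R(Z)$ with parameters $(\eta-\delta',\delta')$ has a unique solution $(Y,0)$, independent of $\delta'$. Moreover, $r=\|Y-Z\|$ satisfies $q_0(Y)+\eta r^2\le\check q$ and $r\le g/((1-\theta)\eta)$.*

*Proof.* For $t\in[0,1]$, let $f_t=tq_0+\eta\|\cdot-\hat Y-tS\|^2$. This function is coercive. Comparison with $\hat Y$ shows that its minimizers over $\mathcal F$ lie in $\check{\mathcal F}$. Let $Y$ be one of them, with KKT multiplier $\tau$. Put $\Delta=\hat Y-Y$ and $J=\sum_k\tau_k\nabla q_k(Y)$. Stationarity and the feasibility of $\hat Y$ give
$$t(\nabla q_0(Y)-2\eta S)=2\eta\Delta-J,\qquad\langle J,\Delta\rangle+\langle\Delta,A_\tau\Delta\rangle\le0.$$
Consequently,
$$(s\Gamma)^2\ge\|2\eta\Delta-J\|^2\ge\|J\|^2+4\eta\langle\Delta,(\eta I+A_\tau)\Delta\rangle.$$
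It follows that
$$\rho_1\|\tau\|\le\eta\quad\Longrightarrow\quad\|\tau\|\le\Gamma.\tag{13}$$

Suppose $\|\tau\|\le\Gamma$ and put $\Lambda=\eta I+tA_0+A_\tau$. For $(Y',W)\in\mathcal L$, adding $\sum_k\tau_kh_k(Y',W)\le0$ gives
$$f_t(Y')+\langle tA_0+(\eta-\delta')I,W\rangle\ge f_t(Y)+\langle Y'-Y,\Lambda(Y'-Y)\rangle+\langle\Lambda-\delta'I,W\rangle.\tag{14}$$
Since $\|tA_0+A_\tau\|_1<\eta-\delta'$, the right side exceeds $f_t(Y)$ unless $(Y',W)=(Y,0)$.

Consider the set of $t$ for which some minimizer has $\|\tau\|\le\Gamma$. It contains $0$ and is closed by compactness. It is also open in $[0,1]$. Indeed, at such a $t$ the minimizer is unique by (14). Minimizers for nearby parameters converge to it, and their multipliers converge by LICQ. Since $\rho_1\Gamma<\eta$, (13) applies to them. The set therefore contains $1$, and (14) proves the first assertion.

Finally, $f_1(Y)\le f_1(\hat Y)\le\check q$. This gives
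$$\eta(r^2-\|S\|^2)\le q_0(\hat Y)-q_0(Y)=\tfrac12\langle\nabla q_0(\hat Y)+\nabla q_0(Y),\Delta\rangle\le g(r+\|S\|).$$
Hence $r\le\|S\|+g/\eta\le g/((1-\theta)\eta)$. ∎

*Proof of Theorem 2.* Lemma 9 applies to the first round with $S=0$. The next offset has norm at most $\theta r$, so by induction the lemma applies to every round. All solutions are unique, exact and in $\check{\mathcal F}$. For $\theta=0$, comparison with the center gives $q_0(Y^{l+1})\le q_0(Y^l)$.

The iterates coincide with those for the parameters $(\eta-\delta',\delta')$, with small $\delta'>0$. Theorem 3 gives finite length. The limit minimizes $q_0+\eta\|\cdot-Y^\infty\|^2$ over $\mathcal F$, so it is a KKT point by LICQ.

In part 2 we have $Y^1\ne Y^0$. Almost surely, Theorem 3 gives perturbed local minimizers $(Y_j,W_j)\to(Y^\infty,W^\infty)$, and $W^\infty=0$ by Lemma 9. With $W_j$ fixed, $Y_j$ is a local minimizer of a QCQP whose data converge to those of (1). For large $j$, its binding constraints belong to $\mathcal B(Y^\infty)$ and satisfy LICQ. The classical second-order necessary condition holds on the orthogonal complement of $\{\nabla q_k(Y_j):k\in\mathcal B(Y^\infty)\}$. By LICQ, these subspaces converge to $\mathcal T(Y^\infty)$ and the multipliers converge to $\tau$. Passing to the limit completes the proof. ∎

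## 3 Examples

### 3.1 Failure of the Original Algorithm for Every Penalty

Let $A=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, and let $v$ be a unit eigenvector with eigenvalue $\sqrt2$. Minimize $\|y-v\|^2$ subject to $y^\top Ay=0$, starting at the origin, with $\check q=1$. The origin satisfies (R2), and every other feasible point satisfies LICQ.

The least value of $\operatorname{tr}W$ with $(y,W)\in\mathcal L$ is $|y^\top Ay|/2$. The lower bound follows from (2), and it is attained by a multiple of $\begin{pmatrix}2&1\\1&0\end{pmatrix}$ or $\begin{pmatrix}0&-1\\-1&2\end{pmatrix}$. Each round therefore minimizes the strongly convex function
$$\|y-v\|^2+\tfrac{1+\eta}2|y^\top Ay|+(\eta+\delta)\|y-Z^l\|^2.$$
For $\theta=0$, symmetry keeps the iterates on the line $\mathbb Rv$. They converge to $v/(1+(1+\eta)/\sqrt2)$, which is infeasible for every $\eta>0$ and $\delta\ge0$.

In contrast, Theorem 1 gives almost sure convergence to a KKT point for large $\eta$ and arbitrarily small $\theta,\delta>0$. The only KKT points here are the two global minimizers.

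### 3.2 Sharpness of the Threshold

Minimize $y-y^2$ subject to $-y^2-2y\le0$ and $-1\le y\le1/2$. Take $\check q=0$. Then $\mathcal F=[0,1/2]$, $\check{\mathcal F}=\{0\}$, $g=\rho_1=\|A_0\|_1=1$ and $s=2$. For $\theta=0$, condition (3) is $\eta>3/2$.

The relaxation centered at $0$ has objective $y+(\eta-1)X$, which is nonnegative at all exact feasible points. The relaxed point $(y,X)=(-1,2)$ has value $2\eta-3$. Hence no solution is exact when $\eta<3/2$.

### 3.3 Random Initialization Does Not Replace Randomization

Minimize $-u^2+x^2+(v+x-1)^2$ subject to $\pm u\le v$ and $v\le2$. LICQ holds everywhere, and (3) is $\eta>3$. Let $\delta=\theta=0$.

From $(u,v,x)=(0,0,2)$, the first iterate is $(0,0,x_1)$ with $x_1=(1+2\eta)/(2+\eta)$. Both binding constraints have multiplier $x_1-1>0$. So $u=v=0$ after one round for all nearby starting points as well. By symmetry, $u$ then remains zero. The limit is $(0,1,0)$, the only KKT point with $u=0$. It is an interior saddle point, which Theorem 2 excludes for the randomized algorithm.

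## 4 Conclusions

Exactness of the individual relaxations is not needed for convergence to a KKT point. With a small proximal term and a small random displacement of the centers, the sequential parabolic relaxation also handles singular points at which the error bound fails. Under LICQ, the original algorithm converges above a sharp threshold, and randomization adds a second-order guarantee.

The threshold in Theorem 1 is not explicit, and we give no bound on the number of rounds. A limiting minimizer need not be a local minimizer. In particular, Theorem 2 controls curvature on $\mathcal T(Y^\infty)$, which can be smaller than the critical cone when strict complementarity fails.
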